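# Uniformly convergent firing-rate models for renewal neurons with bounded hazard, and lower bounds on their dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigenmode expansions reduce the dynamics of a population of renewal neurons to a few ordinary differential equations, but the error of this reduction under time-dependent input is not controlled. Here, we construct an explicit $d$-dimensional firing-rate model whose error tends to zero as $d\to\infty$, uniformly in time and over all measurable inputs with values in a compact interval. We assume that the hazard rate is bounded, continuous in the input and bounded away from zero at large ages, and that the initial age density lies below a suitable decaying exponential. The error is $O(d^{-s})$ if the hazard has local $L^1$ smoothness $s$ in the age. It is exponentially small if the hazard is analytic in an exponentially decaying refractory variable. Conversely, if the interspike interval density has smoothness $s\ge1$ with a power singularity of that order at a positive age, and the activity responds instantly to an input step, then no well-posed system of $d$ differential equations beats the order $d^{-s}$. For Poisson neurons with absolute refractoriness, the smallest dimension that achieves accuracy $\varepsilon$ is therefore of exact order $1/\varepsilon$, whereas the eigenmode truncations do not converge uniformly. For a logistic hazard, the exact order is $\log(1/\varepsilon)$.

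## I. INTRODUCTION

Since the work of Wilson and Cowan [1], the activity of large neuronal populations has often been described by a few ordinary differential equations. For neurons that remember their last spike, however, the exact population dynamics is the infinite-dimensional refractory density equation [2]. This raises the question of how many variables a firing-rate (FR) model needs in order to follow that equation.

Pietras, Gallice and Schwalger [3] derived a hierarchy of FR models for renewal neurons by adapting the spectral method for Fokker-Planck equations [4]. Their eigenvalues solve $P_L(\lambda,h)=1$, where $P_L$ is the Laplace transform of the interspike interval (ISI) density at input $h$. In their examples, a single pair of modes performs well. The derivation is formal, though: it presupposes completeness of the eigenfunctions and gives no truncation error. They also list the computation of the eigenvalues and coupling coefficients, and the gamma model with non-integer shape, as open problems.

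Later work has developed the spectral method for integrate-and-fire neurons. Vinci and Mattia [5] found closed formulas for several of its coefficients. Falorsi, Vinci and Mattia [6] characterized the spectrum in the presence of a refractory period and found defective eigenvalues, at which the modal coefficients diverge. In population dynamics, pseudospectral reductions of renewal equations come with convergence proofs for equilibria and characteristic roots [7]. Markov chains provide another class of approximations [8]. For linear time-invariant delay systems, optimal approximation orders were obtained by Glover, Lam and Partington [9]. In a renewal population the input modulates the hazard, so the input-output map is nonlinear and that theory does not apply. We know of no earlier error bound for this map that is uniform in time and input and is matched by a lower bound.

We prove such bounds for hazards that are bounded, continuous in the input and bounded below at large ages. In place of eigenfunctions we use a fixed polynomial basis, and we close the moment equations with a nearly positive filter. The resulting model requires neither eigenvalues nor derivatives of the input.

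Several ingredients are borrowed. The filter is a de la Vallée Poussin mean built from Gasper's convolution structure [10,11]. The splitting of the loss term is uniformization [12]. Filtered moment closures are used in radiative transfer [13], and for the parameter value $b=1$ our aging matrix is a shifted and rescaled HiPPO-LegS matrix [14]. Doeblin's argument was applied to the refractory density equation in Ref. [15]. The use of the Borsuk-Ulam theorem follows the theory of nonlinear widths [16].

Section II states the assumptions. Section III derives the model and gives the two main theorems, which are applied to particular neurons in Sec. IV. Section V treats the eigenmode truncation and recurrent networks, and Sec. VI discusses limitations. The longer proofs are in the Appendices.

## II. RENEWAL NEURONS WITH TIME-DEPENDENT INPUT

### A. Single-neuron model

The age $\tau$ of a neuron grows at unit speed. At the hazard rate $\rho(\tau,h(t))$, the neuron fires and its age is reset to zero. An *input* is any Borel function $h:[0,\infty)\to H$, where $H$ is a compact interval. Throughout, we assume:

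**(A)** The function $\rho$ is Borel and $0\le\rho\le R$. There are $\rho_*,\tau_*>0$ such that $\rho(\tau,h)\ge\rho_*$ for $\tau\ge\tau_*$. The map $h\mapsto\rho(\cdot,h)$ is continuous from $H$ to $L^1_{\rm loc}[0,\infty)$.

For constant input, the survival function is $S(\tau,h)=\exp(-\int_0^\tau\rho(y,h)\,dy)$ and the ISI density is $P=\rho S$. The stationary rate is $F_0(h)=1/\int_0^\infty S\,d\tau$.

### B. Population dynamics

In an infinite population, the age density $p$ and the activity $A$ satisfy

$$
(\partial_t+\partial_\tau)p=-\rho(\tau,h(t))\,p,\qquad p(0,t)=A(t)=\int_0^\infty\rho(\tau,h(t))\,p(\tau,t)\,d\tau. \tag{1}
$$

Transport equations are understood along characteristics. Then $p(\cdot,t)$ is the law of the age of one neuron, and $0\le A\le R$. We set

$$
\gamma=\min\{\rho_*/2,\;1/(8\tau_*)\}
$$

and assume:

**(B)** The initial probability density satisfies $p_0(\tau)\le Ke^{-\gamma\tau}$ for some $K\ge R$.

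Every stationary density $F_0S$ satisfies (B) with $K=Re^{\rho_*\tau_*}$.

## III. FILTERED MOMENT EXPANSION OF THE REFRACTORY DENSITY EQUATION

### A. Moments of a refractory variable

Fix a time constant $\theta\ge1/\gamma$ and put

$$
b=\gamma\theta,\qquad x=e^{-\tau/\theta},\qquad w(\tau)=\gamma e^{-\gamma\tau},\qquad \langle F,G\rangle=\int_0^\infty FGw\,d\tau .
$$

"Polynomial" will mean polynomial in $x$. The measure $w\,d\tau$ corresponds to $bx^{b-1}dx$ on $[0,1]$, so its orthonormal polynomials are the Jacobi polynomials

$$
e_k(\tau)=q_kP_k^{(0,b-1)}(2x-1),\qquad q_k=e_k(0)=\sqrt{1+2k/b}.
$$

The operator $\partial_\tau=-\theta^{-1}x\partial_x$ does not raise the degree. Comparing leading coefficients, and integrating $\langle\partial_\tau e_k,e_j\rangle$ by parts for $j<k$, gives

$$
\partial_\tau e_k=-\frac k\theta e_k-\gamma q_k\sum_{j<k}q_je_j. \tag{2}
$$

By Eq. (1), the moments obey

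$$
\frac{d}{dt}\int e_kp=\int(\partial_\tau e_k-Re_k)\,p+\int(R-\rho)e_k\,p+q_k\int\rho\,p. \tag{3}
$$

Only the last two integrals need a closure. We have split the loss term so that the factor $R-\rho$ is nonnegative.

### B. A nearly positive filter

For $n\ge1$, let $m=\lceil4bR\theta\rceil n$ and $d=2m+n$. Thus $d$ is a fixed multiple of $n$. Writing $e_k(\infty)$ for the value at $x=0$, define

$$
Z_m=\sum_{k=0}^me_k(\infty)e_k,\qquad \Pi=\frac{Z_mZ_{m+n}}{Z_m(\infty)},\qquad \sigma_k=\frac{\langle\Pi,e_k\rangle}{e_k(\infty)}. \tag{4}
$$

The filter is the self-adjoint operator

$$
QF=\sum_{k=0}^d\sigma_k\langle F,e_k\rangle e_k .
$$

Appendix A shows that $Q$ reproduces polynomials of degree at most $n$ and that its kernel has a small negative part. The first property gives accuracy and the second gives stability.

### C. The firing-rate model and its error

We replace $p$ by $wQ(p/w)$ in the last two integrals of Eq. (3). With $\rho_{kj}(h)=\langle\rho(\cdot,h)e_k,e_j\rangle$, this yields

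$$
\begin{aligned}
\hat A&=\sum_{j=0}^d\sigma_j\rho_{0j}(h)\,a_j,\\
\dot a_k&=-\Big[\frac k\theta+R(1-\sigma_k)\Big]a_k-\gamma q_k\sum_{j<k}q_ja_j-\sum_{j=0}^d\sigma_j\rho_{kj}(h)\,a_j+q_k\hat A
\end{aligned} \tag{5}
$$

for $0\le k\le d$, with $a_k(0)=\int e_kp_0\,d\tau$. The equation for $k=0$ gives $a_0\equiv1$, so the model has $d$ real variables.

To measure smoothness, let $D_\delta F=F(\cdot+\delta)-F$ and $|F|_1=\sup_{a\ge0}\int_a^{a+1}|F|\,d\tau$. For $s>0$ and $r=\lfloor s\rfloor+1$, set

$$
\|F\|_{(s)}=\|F\|_\infty+\sup_{\delta>0}\delta^{-s}|D_\delta^rF|_1 .
$$

This norm allows a jump when $s=1$ and a kink when $s=2$.

**Theorem 1.** *Assume (A) and (B). Let $\mathcal E_d$ be the supremum of $|\hat A(t)-A(t)|$ over all inputs and all $t\ge0$.*

*(i) $\mathcal E_d\to0$ as $n\to\infty$.*

*(ii) If $\sup_{h\in H}\|\rho(\cdot,h)\|_{(s)}<\infty$ and $\theta$ is chosen so that $b>r/2$, then $\mathcal E_d\le Cd^{-s}$ for all large $n$.*

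*(iii) Suppose that $\rho(\tau,h)=\varrho(e^{-\tau/\theta},h)$, where the functions $\varrho(\cdot,h)$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $[0,1]$. Then $\mathcal E_d\le Ce^{-cd}$ for all large $n$.*

*The constants $C,c>0$ and the threshold for $n$ depend only on $\rho$, the constants in (A) and (B), $\theta$ and $s$.*

The proof is given in Appendices A and B.

### D. Lower bounds for arbitrary firing-rate models

By a *model of dimension $d$* we mean any system

$$
\dot X=\mathcal F(t,X,h,\dot h),\qquad \tilde A=\mathcal G(t,X,h,\dot h),\qquad X\in\mathbb R^d, \tag{6}
$$

with fixed $X(0)$. Here $\mathcal F$ is continuous and locally Lipschitz in $X$, and $\mathcal G$ is arbitrary. This class contains Eq. (5), as well as the eigenmode truncations whenever their coefficients are continuous.

Fix $h_0\in H$, and let the population start from the stationary density $p_*$ for $h_0$. The *error* of a model is the supremum of $|\tilde A(t)-A(t)|$ over $t\ge0$ and over all smooth inputs that equal $h_0$ near $t=0$. It is infinite if a solution blows up. We denote by $d(\varepsilon)$ the smallest dimension of a model with error at most $\varepsilon$.

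**Theorem 2.** *(a) Assume (A), and suppose that $\int\rho(\tau,h_1)p_*(\tau)\,d\tau\ne F_0(h_0)$ for some $h_1\in H$. Let $s\ge1$ and $r=\lfloor s\rfloor+1$. Suppose that there are $\Delta>\ell_0>0$ and $c_0\ne0$ such that $P=P(\cdot,h_0)$ satisfies, as $\delta\to0$,*

$$
\int_0^\infty|D_\delta^rP|=O(\delta^s),\qquad \int_{\Delta-\ell_0}^{\Delta+\ell_0}\Big|D_\delta^r\big[P-c_0(\cdot-\Delta)_+^{s-1}\big]\Big|=o(\delta^s), \tag{7}
$$

*where $y_+^0$ is the Heaviside function $\Theta(y)$. Then there is $c>0$ such that every model of dimension $d\ge1$ has error at least $cd^{-s}$.*

*(b) Let $\rho(\tau,h)=h+1/(1+e^{-\tau})$, $H=[-\frac14,\frac14]$ and $h_0=0$. Then there is $C$ such that every model of dimension $d\ge1$ has error at least $e^{-Cd}$.*

The first hypothesis in (a) says that the activity jumps when the input steps from $h_0$ to $h_1$. Both bounds concern one fixed hazard, and they hold even for models tailored to it. They are proved in Appendix C.

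## IV. REQUIRED DIMENSION FOR SPECIFIC NEURON MODELS

We use one elementary estimate. Let $\beta\ge0$, and suppose that $F(y)=0$ for $y<0$ and $|F^{(j)}(y)|\le Cy^{\beta-j}$ for $0<y\le2$ and $0\le j\le r$. Splitting the integral at $y=\delta$ gives, for small $\delta$,

$$
\int_{-1}^1|D_\delta^rF|\le C\delta^{\beta+1}+C\delta^r\int_\delta^1y^{\beta-r}dy. \tag{8}
$$

The right side is $O(\delta^s)$ for $\beta=s-1$ and $o(\delta^s)$ for $\beta=s$.

### A. Neurons with absolute refractoriness

Let $\nu$ be continuous, positive and non-constant on $H$. For $\Delta,\tau_0>0$ and $\alpha\ge0$, consider

$$
\rho(\tau,h)=\nu(h)\big[1-e^{-(\tau-\Delta)/\tau_0}\big]^\alpha\quad\text{for }\tau>\Delta,
$$

with $\rho=0$ otherwise. The case $\alpha=0$ is the Poisson model with absolute refractoriness (PAR).

Put $y=\tau-\Delta$, $s=\alpha+1$ and $c_0=\nu(h_0)\tau_0^{-\alpha}$. Estimate (8) applies to $\rho$ and $P$ with $\beta=\alpha$, and to $P-c_0y_+^\alpha$ with $\beta=\alpha+1$. For $y\ge1$, the derivatives of $\rho$ are bounded and those of $P$ decay exponentially. Finally, $\int\rho(\tau,h)p_*\,d\tau=F_0(h_0)\nu(h)/\nu(h_0)$ is non-constant. Theorems 1(ii) and 2(a) therefore give

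$$
d(\varepsilon)\asymp\varepsilon^{-1/(1+\alpha)}\qquad(\varepsilon\to0). \tag{9}
$$

The order of the minimal dimension is thus set by how abruptly the neuron leaves its refractory period. The model (5) attains this order.

### B. Gamma model

For a gamma ISI density with real shape $\alpha\ge1$ and continuous rate $\nu(h)>0$,

$$
\frac1{\rho(\tau,h)}=\int_0^\infty(1+y/\tau)^{\alpha-1}e^{-\nu(h)y}dy .
$$

Hence (A) holds, and all derivatives of $\rho$ are bounded for $\tau\ge1$. Near $\tau=0$, estimate (8) applies to $\rho=P/S$ with $\beta=\alpha-1$. Theorem 1(ii) gives an error $O(d^{-\alpha})$. We do not claim that this order is optimal.

In particular, non-integer shapes $\alpha>1$ have convergent FR models. By contrast, for $1<\alpha<2$ the equation $[\nu/(\nu+\lambda)]^\alpha=1$ has only the root $\lambda=0$ in the plane cut along $(-\infty,-\nu]$, so it supplies no transient mode there.

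### C. Neurons with analytic recovery

The spike-response hazard $\rho=\varphi(h-v_0e^{-\tau/\tau_0})$, with positive real-analytic $\varphi$, falls under Theorem 1(iii) when $\theta$ is a large integer multiple of $\tau_0$. Hence $d(\varepsilon)=O(\log(1/\varepsilon))$. The same argument applies to the logistic hazard of Theorem 2(b), for which we obtain $d(\varepsilon)\asymp\log(1/\varepsilon)$.

## V. COMPARISON WITH THE EIGENMODE MODEL AND WITH THE FULL NETWORK

### A. Fast transients of non-interacting neurons

The eigenmode hierarchy has no analog of Theorem 1(i), even for PAR neurons with constant input. Let $W_k$ be the $k$th branch of the Lambert function at $\Delta\nu e^{\Delta\nu}$. In Ref. [3], the eigenvalues are $\lambda_k=W_k/\Delta-\nu$ and the output weights are $F_k=(\nu+\lambda_k)/(1+W_k)$. The adjoint eigenfunctions satisfy $\psi_k(\tau)=e^{\lambda_k\Delta}=\nu/(\nu+\lambda_k)$ for $\tau>\Delta$.

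Take any $p_0$ that satisfies (B) and is supported in $\tau>\Delta$. The true activity is $\nu e^{-\nu t}$ for $0\le t<\Delta$. The truncation of order $N$ is

$$
A_N(t)=\sum_{|k|\le N}F_ke^{\lambda_kt}\int\psi_kp_0\,d\tau=\nu\sum_{|k|\le N}\frac{e^{\lambda_kt}}{1+W_k}.
$$

Appendix D shows that

$$
\lim_{N\to\infty}\sum_{|k|\le N}\frac1{1+W_k}=\frac12. \tag{10}
$$

By continuity at $t=0$,

$$
\liminf_{N\to\infty}\;\sup_{t>0}|A_N(t)-A(t)|\ge\nu/2 .
$$

This discrepancy concerns the fastest transients. It is compatible with the good agreement at moderate frequencies reported in Ref. [3].

### B. Interacting neurons

Now let

$$
h(t)=h_{\rm ext}(t)+J\int_0^t\kappa(t-y)A(y)\,dy,\qquad \int_0^\infty|\kappa|=1 .
$$

We extend $\rho$ to $h\notin H$ by its value at the nearest endpoint. This changes nothing in the full network if $H$ contains all points within $|J|R$ of the range of $h_{\rm ext}$. The reduced network uses Eq. (5) and feeds back $\hat A$.

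**Corollary.** *Assume (A), (B) and $\mathcal E_d<\infty$. Let $\hat A$ be the activity of any solution of the reduced network.*

*(a) For every $J$, $\hat A$ stays within $\mathcal E_d$, for all times, of an exact solution of the full network whose external input is perturbed by at most $|J|\mathcal E_d$.*

*(b) Suppose that $\rho$ is Lipschitz in $h$, uniformly in $\tau$. Then there is $\Gamma$, independent of $d$ and $J$, such that for $\Gamma|J|<1$ any solution $A$ of the unperturbed network with the same $p_0$ satisfies*

$$
\sup_t|\hat A-A|\le\frac{\mathcal E_d}{1-\Gamma|J|}.
$$

*Proof.* Let $\hat h$ be the total input of the reduced network, and let $\bar A$ solve Eq. (1) with input $\hat h$. Then $|\hat A-\bar A|\le\mathcal E_d$ and

$$
\hat h=\big[h_{\rm ext}+J\kappa*(\hat A-\bar A)\big]+J\kappa*\bar A .
$$

This proves (a). By Eq. (B7) below, $\sup|\bar A-A|\le\Gamma|J|\sup|\hat A-A|$. These suprema are finite, so the triangle inequality gives (b). ∎

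## VI. DISCUSSION

Under (A) and (B), the filtered moment model approximates the population activity for all times and for arbitrarily fast bounded inputs. For the neurons of Sec. IV A and for the logistic hazard, its dimension is within a constant factor of the smallest possible as $\varepsilon\to0$.

### A. Extensions

The proof of Theorem 1 uses only the compactness of $H$, so it also covers vector-valued inputs. The model can moreover be used with a tabulated hazard, because the coefficients $\rho_{kj}(h)$ are real integrals and require no analytic continuation.

### B. Open questions

First, our results concern orders of convergence. The ratio $d/n$ required by the stability proof is large, and we make no claim that Eq. (5) outperforms the one-mode model of Ref. [3] at very small $d$.

Second, (B) excludes a perfectly synchronized initial state. Some such restriction is necessary under (A): the activity of synchronized PAR neurons jumps at $t=\Delta$, so continuous outputs cannot approach it uniformly.

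Third, the lower bounds use rapidly varying inputs. The optimal order under a prescribed bound on $\dot h$ remains to be determined.

## APPENDIX A: STABILITY AND ERROR REPRESENTATION

We write $\|F\|_{1,w}=\int|F|w\,d\tau$, and $E_n(F)$ for the distance in this norm from $F$ to the polynomials of degree at most $n$. Put $\eta=1/(2R\theta)$. Since $R\theta\ge2$, we have $\eta\le1/4$.

### 1. Properties of the filter

The kernel of $Q$ is $Q(\tau,\tau')=\sum_k\sigma_ke_k(\tau)e_k(\tau')$. We claim that

$$
\sigma_k=1\quad(k\le n),\qquad \int|Q(\tau,\tau')|\,w(\tau')\,d\tau'\le1+\eta. \tag{A1}
$$

If $\deg F\le n$, the reproducing property of $Z_{m+n}$ gives

$$
\langle\Pi,F\rangle=\frac{\langle Z_{m+n},Z_mF\rangle}{Z_m(\infty)}=F(\infty).
$$

This proves the first assertion.

For the second, note that $e_k(\infty)^2=(1+2k/b)\binom{k+b-1}{k}^2$. A telescoping sum gives $\langle Z_m,Z_m\rangle=Z_m(\infty)=\binom{m+b}{m}^2$. By the Cauchy-Schwarz inequality,

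$$
\|\Pi\|_{1,w}\le\prod_{j=m+1}^{m+n}(1+b/j)\le e^{bn/m}\le e^{\eta/2}\le1+\eta .
$$

Gasper's theorem [10] states that, for $\alpha\ge\beta\ge-\frac12$, the polynomials $R_k=P_k^{(\alpha,\beta)}/P_k^{(\alpha,\beta)}(1)$ satisfy

$$
R_k(\xi)R_k(\xi')=\int R_k\,d\pi_{\xi,\xi'}
$$

with probability measures $\pi_{\xi,\xi'}$ on $[-1,1]$ that do not depend on $k$. We take $(\alpha,\beta)=(b-1,0)$ and $\xi=1-2x$, so that $R_k=e_k/e_k(\infty)$. Since $\Pi=\sum_k\sigma_ke_k(\infty)^2R_k$, we obtain $Q(\tau,\tau')=\int\Pi\,d\pi_{\xi,\xi'}$.

Every polynomial $F$ satisfies

$$
\int\Big(\int F\,d\pi_{\xi,\xi'}\Big)w(\tau')\,d\tau'=\langle F,1\rangle,
$$

as one checks on each $R_k$. Applying this to polynomials $F\ge|\Pi|$ that converge uniformly to $|\Pi|$ completes the proof of (A1).

The kernel is symmetric, so $Q$ has norm at most $1+\eta$ on $L^1(w)$. Hence

$$
\|QF-F\|_{1,w}\le3E_n(F). \tag{A2}
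$$

### 2. A density for the reduced model

Given a solution of Eq. (5), set $g=\sum_j\sigma_ja_je_j$, and define $f$ by

$$
(\partial_t+\partial_\tau)f=-(R-\gamma)f+(R-\rho)g,\qquad f(0,t)=\hat A(t)/\gamma,\qquad f(\cdot,0)=p_0/w. \tag{A3}
$$

Then $f$ is bounded on bounded time intervals. Its moments $\tilde a_k=\langle e_k,f\rangle$ satisfy

$$
\dot{\tilde a}_k=\langle\partial_\tau e_k,f\rangle-R\tilde a_k+\langle(R-\rho)g,e_k\rangle+q_k\hat A .
$$

By Eq. (2), this is a closed linear system for $\tilde a_0,\dots,\tilde a_d$ with given forcing. By Eq. (5), the $a_k$ solve the same system with the same initial values. Therefore $\tilde a_k=a_k$, and

$$
g=Qf,\qquad \hat A=\langle\rho,Qf\rangle .
$$

We next prove that, for every $T>0$,

$$
\sup_{t\le T}\|f(\cdot,t)\|_\infty\le8\theta M_T,\qquad M_T=\max\Big\{K,\ \sup_{t\le T}|\hat A(t)|\Big\}. \tag{A4}
$$

Let $c=1/(8b)$ and $\Phi=1-(1-c)x$, so that $c\le\Phi\le1$ and $\theta\Phi'=(1-c)x$. There are two ranges of ages.

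- For $\tau\le\tau_*$ we have $\tau/\theta\le c$, hence $x\ge1-c$. It follows that $\theta\Phi'\ge(7/8)^2>3/4$ and $\theta\gamma\Phi\le2bc=1/4$.
- For $\tau\ge\tau_*$ we have $\theta(\rho-\gamma)\ge1$, while $\theta\Phi'+\Phi=1$.

In both cases $\Phi'+(\rho-\gamma)\Phi\ge1/(2\theta)=R\eta$. Thus

$$
(R-\rho)(\Phi+\eta)\le\Phi'+(R-\gamma)\Phi. \tag{A5}
$$

Since $Q1=1$, Eq. (A1) shows that the negative part of the kernel has mass at most $\eta/2$. Together with $Q\Phi=\Phi$, this gives

$$
\int|Q(\tau,\tau')|\,\Phi(\tau')w(\tau')\,d\tau'\le\Phi(\tau)+\eta .
$$

Let $N<\infty$ be the supremum of $|f|/\Phi$ over $\tau\ge0$ and $t\le T$. Then $|g|\le N(\Phi+\eta)$. The initial and boundary data satisfy $|f|\le M_T/\gamma\le B\Phi$, where $B=8\theta M_T$. Integrate Eq. (A3) along a characteristic of duration $y=\min(\tau,t)$. Using $R-\rho\ge0$ and (A5), we find

$$
|f(\tau,t)|\le N\Phi(\tau)-(N-B)e^{-(R-\gamma)y}\Phi(\tau-y).
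$$

If $N>B$, this implies $N\le N-(N-B)ce^{-RT}$, a contradiction. Hence $N\le B$, which proves (A4).

### 3. Error representation

Fix an input and a time $t$. For $y\le t$, let $u(\tau,y)$ be the expected hazard at time $t$ of a neuron that has age $\tau$ at time $y$. Put $v(\tau,y)=u(\tau,y)-u(0,y)$ and $\rho_y=\rho(\cdot,h(y))$. The backward equation of the age process is

$$
(\partial_y+\partial_\tau)u=\rho_yv,\qquad u(\cdot,t)=\rho_t,
$$

and $A(t)=\int u(\tau,0)p_0(\tau)\,d\tau$.

The product $ufw$ is absolutely continuous along characteristics. Integrating its derivative over the strip $0<y<t$ gives

$$
\langle\rho_t,f(\cdot,t)\rangle-A(t)=\int_0^t\Big[u(0,y)\hat A+\langle\rho_yv,f\rangle-R\langle u,f\rangle+\langle(R-\rho_y)u,Qf\rangle\Big]dy .
$$

Insert $u=v+u(0,y)$. The coefficient of $u(0,y)$ vanishes, because $\langle1,Qf\rangle=\langle1,f\rangle$ and $\hat A=\langle\rho_y,Qf\rangle$. Since $Q$ is self-adjoint, we obtain

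$$
\hat A(t)-A(t)=\langle(Q-I)\rho_t,f(\cdot,t)\rangle+\int_0^t\big\langle(Q-I)[(R-\rho_y)v(\cdot,y)],f(\cdot,y)\big\rangle\,dy. \tag{A6}
$$

Define

$$
\mathcal D_n=\sup_{h(\cdot),\,t}\Big[E_n(\rho_t)+\int_0^tE_n\big((R-\rho_y)v(\cdot,y)\big)\,dy\Big].
$$

This quantity involves only the exact dynamics. Equations (A2), (A4) and (A6) give $|\hat A-A|\le24\theta\mathcal D_nM_T$ on $[0,T]$.

If $\mathcal D_n\le1/(48\theta)$, then $A\le R\le K$ implies $M_T\le K+M_T/2$. Thus $M_T\le2K$ for every $T$, and

$$
\mathcal E_d\le48\,\theta K\,\mathcal D_n\qquad\text{whenever }\ \mathcal D_n\le\frac1{48\theta}. \tag{A7}
$$

## APPENDIX B: PROOF OF THEOREM 1

By (A7), it suffices to estimate $\mathcal D_n$. All constants below are independent of the input and of $t$.

### 1. Loss of memory

Let $L=\tau_*+1$, and consider a time window of length $L$. Whatever its initial age, a neuron may fire exactly once in the window, at a moment in the last unit of time. That moment has density at least $\rho_*e^{-RL}$. The law of the final age therefore dominates $\rho_*e^{-RL}$ times Lebesgue measure on $[0,1]$.

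Consequently, each such window contracts the oscillation of $u$ by the factor $1-\rho_*e^{-RL}$. For $y\le y'\le t$, the value $u(0,y)$ is an average of $u(\cdot,y')$. Hence, for some $\mu\in(0,\rho_*/4]$,

$$
\|v(\cdot,y)\|_\infty\le Ce^{-\mu(t-y)},\qquad |u(0,y')-u(0,y)|\le Ce^{-\mu(t-y')}. \tag{B1}
$$

Set $\rho_{y,y'}(\tau)=\rho(\tau+y'-y,h(y'))$ and $S_{y,y'}=\exp(-\int_y^{y'}\rho_{y,z}\,dz)$. Conditioning on the first spike after time $y$ gives

$$
v(\cdot,y)=S_{y,t}\,[\rho_{y,t}-u(0,y)]+\int_y^tS_{y,y'}\,\rho_{y,y'}\,[u(0,y')-u(0,y)]\,dy'. \tag{B2}
$$

### 2. Convergence without smoothness

By (A), the set $\{\rho(\cdot,h):h\in H\}$ is compact in $L^1(w)$. Hence $\omega(\delta)=\sup_h\|D_\delta\rho(\cdot,h)\|_{1,w}$ tends to zero with $\delta$. A shift by $z\ge0$ has norm at most $e^{\gamma z}$ on $L^1(w)$. For $t-y\le T$, Eq. (B2) therefore gives

$$
\|D_\delta[(R-\rho_y)v(\cdot,y)]\|_{1,w}\le C_T\,\omega(\delta).
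$$

The functions $(R-\rho_y)v(\cdot,y)$ are also uniformly bounded. By the Kolmogorov-Riesz criterion, those with $t-y\le T$ form a precompact subset of $L^1(w)$. Polynomials are dense in $L^1(w)$, so $E_n\to0$ uniformly on this set and on the set of hazards.

By (B1), the range $t-y>T$ contributes at most $Ce^{-\mu T}$ to $\mathcal D_n$. Letting first $n$ and then $T$ tend to infinity proves (i).

### 3. Finite smoothness

For $0<\delta\le1$, define the Steklov mean [17]

$$
F_\delta=F-(-1)^r\int_{[0,1]^r}D^r_{\delta(z_1+\dots+z_r)}F\,dz .
$$

Its $r$th derivative is a fixed linear combination of $\delta^{-r}D^r_{j\delta}F$, $1\le j\le r$. Interpolating on unit intervals for the lower derivatives, we have, for $0\le j\le r$,

$$
\|F_\delta\|_\infty\le2^r\|F\|_\infty,\qquad |F-F_\delta|_1\le C\delta^s\|F\|_{(s)},\qquad |F_\delta^{(j)}|_1\le C\delta^{s-r}\|F\|_{(s)}. \tag{B3}
$$

*Products.* On a unit interval, the Gagliardo-Nirenberg inequalities [18] give the standard estimate

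$$
\|FG\|_{W^{r,1}}\le C\big(\|F\|_\infty\|G\|_{W^{r,1}}+\|G\|_\infty\|F\|_{W^{r,1}}\big).
$$

We apply it to the last term of

$$
|D_\delta^r(FG)|_1\le2^r|FG-F_\delta G_\delta|_1+\delta^r|(F_\delta G_\delta)^{(r)}|_1
$$

and use (B3). The range $\delta>1$ is controlled by the supremum norm. Thus

$$
\|FG\|_{(s)}\le C\big(\|F\|_\infty\|G\|_{(s)}+\|G\|_\infty\|F\|_{(s)}\big). \tag{B4}
$$

*Polynomial approximation.* We use the Favard inequality for Jacobi weights [19]. If $n\ge r$ and $d^{r-1}F/dx^{r-1}$ is locally absolutely continuous in $(0,1)$, then

$$
E_n(F)\le Cn^{-r}\int_0^1\Big|\frac{d^rF}{dx^r}\Big|\,[x(1-x)]^{r/2}x^{b-1}dx .
$$

The function $x^r\,d^rF/dx^r$ is a linear combination of the $\tau$-derivatives $F^{(j)}$, $1\le j\le r$. The integral is therefore at most

$$
C\sum_{j=1}^r\int_0^\infty|F^{(j)}|\,e^{-(b-r/2)\tau/\theta}d\tau\le C\sum_{j=1}^r|F^{(j)}|_1,
$$

because $b>r/2$. Apply this to $F_{1/n}$. Using (B3) and $\|\cdot\|_{1,w}\le C|\cdot|_1$, we get

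$$
E_n(F)\le Cn^{-s}\|F\|_{(s)}. \tag{B5}
$$

*Survival factors.* Shifts by $z\ge0$ do not increase $\|\cdot\|_{(s)}$, so the norms $\|\rho_{y,y'}\|_{(s)}$ are uniformly bounded. Let $M(T)$ be the supremum of $e^{\rho_*(y'-y)}\|S_{y,y'}\|_{(s)}$ over all inputs and $0\le y'-y\le T$. The exponential series and (B4) show that $M(1)<\infty$. Moreover,

$$
S_{y,y''}(\tau)=S_{y,y'}(\tau)\,S_{y',y''}(\tau+y'-y),\qquad \|S_{y,y'}\|_\infty\le e^{\rho_*\tau_*}e^{-\rho_*(y'-y)} .
$$

Splitting an interval at its midpoint and using (B4) gives $M(2T)\le CM(T)$. Hence $M$ grows at most polynomially, and

$$
\|S_{y,y'}\|_{(s)}\le Ce^{-\rho_*(y'-y)/2}.
$$

Equations (B1), (B2) and (B4) now yield

$$
\|(R-\rho_y)v(\cdot,y)\|_{(s)}\le Ce^{-\mu(t-y)}. \tag{B6}
$$

With (B5), we conclude that $\mathcal D_n\le Cn^{-s}$. This proves (ii).

### 4. Analytic hazards

Choose a closed elliptical region $\Omega$ with foci $0$ and $1$ inside the given neighborhood. A shift by $z\ge0$ acts as $x\mapsto e^{-z/\theta}x$, which maps $\Omega$ into itself. Assumption (A) gives $\varrho(0,h)\ge\rho_*$. By Cauchy's estimates,

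$$
|\varrho(e^{-z/\theta}x,h)-\varrho(0,h)|\le Ce^{-z/\theta}\qquad(x\in\Omega).
$$

Thus $S_{y,y'}$ extends holomorphically, with $|S_{y,y'}|\le Ce^{-\rho_*(y'-y)}$ on $\Omega$. By (B1) and (B2), estimate (B6) holds with the supremum norm on $\Omega$ in place of $\|\cdot\|_{(s)}$.

Bernstein's theorem [17] gives $E_n(F)\le Ce^{-cn}\sup_\Omega|F|$ for $F$ holomorphic inside $\Omega$. Hence $\mathcal D_n\le Ce^{-cn}$, which proves (iii). ∎

### 5. Dependence on the input

Let $\bar p$ and $\bar A$ solve Eq. (1) with a second input $\bar h$ and the same $p_0$. Put $\bar\rho_y=\rho(\cdot,\bar h(y))$. Integrating the derivative of $u\bar p$ along characteristics gives

$$
\bar A(t)-A(t)=\int(\bar\rho_t-\rho_t)\,\bar p\,d\tau-\int_0^t\!\!\int(\bar\rho_y-\rho_y)\,v\,\bar p\,d\tau\,dy .
$$

If $\rho$ is uniformly Lipschitz in $h$, then (B1) provides a constant $\Gamma$ with

$$
\sup_t|\bar A-A|\le\Gamma\sup_t|\bar h-h|. \tag{B7}
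$$

## APPENDIX C: PROOF OF THEOREM 2

### 1. Two inputs with the same reduced state

In this appendix, $S$, $P$ and $F_0$ refer to $h_0$. Consider a model of dimension $d$ with error $E<\infty$. Let $z$ range over the unit sphere of a $(d+1)$-dimensional normed space. Suppose that the smooth inputs $h_z$ depend continuously on $z$ in $C^1$, and that they equal $h_0$ near $t=0$ and on a neighborhood of $[\ell,\infty)$.

The state $X_z(\ell)\in\mathbb R^d$ is continuous in $z$. By the Borsuk-Ulam theorem, $X_z(\ell)=X_{-z}(\ell)$ for some $z$. The two model outputs then agree for $t\ge\ell$, so the true activities satisfy $|A_z-A_{-z}|\le2E$ there.

Put $V_z=p_z(\cdot,\ell)/S$. For $t\ge0$, Eq. (1) gives the renewal equation

$$
A_z(\ell+t)=\int_0^\infty V_z(\tau)P(\tau+t)\,d\tau+\int_0^tP(t-y)A_z(\ell+y)\,dy .
$$

Since $\int P=1$, the difference $U=V_z-V_{-z}$ satisfies

$$
\Big|\int_0^\infty U(\tau)P(\tau+t)\,d\tau\Big|\le4E\qquad(t\ge0). \tag{C1}
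$$

It remains to construct families of inputs for which the left side cannot be small at all $t$, whichever $z$ occurs.

### 2. Power singularities

Choose a smooth $\chi:[-1,1]\to H$ with $\chi(-1)=\chi(0)=h_0$ and $\chi(1)=h_1$. Set

$$
\mathcal A(h)=\int\rho(\tau,h)p_*(\tau)\,d\tau,\qquad G(\xi)=\mathcal A(\chi(\xi))-\mathcal A(\chi(-\xi)).
$$

Then $G$ is continuous and odd, $|G|\le R$, and $G(1)\ne0$.

Let $\Psi(y)=D_1^r\,y_+^{s-1}$. This function vanishes for $y<-r$ and is positive on $(-r,1-r)$. It is $O(y^{s-1-r})$ at infinity, hence integrable. Approximating the indicator of $(-r,1-r)$, we find a smooth, compactly supported $\zeta:\mathbb R\to[0,1]$ with

$$
I=\int G(\zeta(y))\,\Psi(y)\,dy\ne0 .
$$

Fix $\Lambda$ such that $\operatorname{supp}\zeta\subset(-\Lambda,\Lambda)$ and $R\int_{|y|>\Lambda}|\Psi|\le|I|/2$.

For $0<\ell<\ell_0$, put $\delta=\ell/[2\Lambda(d+1)]$ and $\tau_j=(2j+1)\Lambda\delta$ for $0\le j\le d$. For $z\in\mathbb R^{d+1}$ with $\|z\|_\infty=1$, define

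$$
\xi_z(\tau)=\sum_{j=0}^dz_j\,\zeta\Big(\frac{\tau-\tau_j}\delta\Big),\qquad h_z(t)=\chi\big(\xi_z(\ell-t)\big).
$$

The summands have disjoint supports in $(0,\ell)$.

The following $O(\ell)$ terms are uniform in $z$, $d$ and $\tau$. For $t\le\ell$ and $\tau>t$, the ratio $p_z(\tau,t)/p_*(\tau)$ lies between $e^{-R\ell}$ and $e^{R\ell}$. For $\tau<t$, both densities are at most $R$. Hence $A_z(t)=\mathcal A(h_z(t))+O(\ell)$ on $[0,\ell]$.

Likewise, $V_z(\tau)=A_z(\ell-\tau)+O(\ell)$ for $\tau<\ell$, and $V_z(\tau)=F_0+O(\ell)$ for $\tau>\ell$. Therefore

$$
U(\tau)=G(\xi_z(\tau))+O(\ell)\qquad\text{for almost all }\tau>0. \tag{C2}
$$

For the $z$ in (C1), pick $j$ with $|z_j|=1$. Take the $r$th difference in $t$ of the integral in (C1), at $t=\Delta-\tau_j>0$. Equations (7) and (C2) give

$$
2^{r+2}E\ge|c_0|\,\delta^{s-1}\Big|\int_0^\ell G(\xi_z(\tau))\,\Psi\Big(\frac{\tau-\tau_j}\delta\Big)d\tau\Big|-C\ell\delta^s-o(\delta^s).
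$$

The cell $|\tau-\tau_j|<\Lambda\delta$ contributes $\pm\delta I$ to the integral. All other cells together contribute at most $\delta|I|/2$ in absolute value.

Now fix $\ell$ so small that $C\ell\le|c_0I|/8$. For large $d$ we obtain $2^{r+2}E\ge|c_0I|\delta^s/4$, and hence $E\ge cd^{-s}$. Smaller dimensions are covered by adding idle variables and decreasing $c$. This proves (a).

### 3. Logistic hazard

Here $S(\tau)=2/(1+e^\tau)$, and we take $\ell=1$. Let $N=d+2$. Choose $N$ equally spaced numbers $e^{\tau_i}$ spanning $[\frac32,2]$, and $N$ equally spaced numbers $e^{-t_j}$ spanning $[\frac12,1]$. Up to row factors between $1$ and $2$, the matrix

$$
S(\tau_i+t_j)=\frac{2e^{-t_j}}{e^{\tau_i}+e^{-t_j}}
$$

is a Cauchy matrix.

By Cauchy's determinant formula, each entry of the inverse Cauchy matrix is a quotient whose numerator is at most $3^{2N}$ in modulus. The denominator consists of two products of $N-1$ node differences, each of modulus at least $(N-1)!/[4(N-1)]^{N-1}\ge(4e)^{-N}$. With $\vartheta=e^{-C_1N}$ and a large absolute constant $C_1$, we therefore have

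$$
\max_j\Big|\sum_iz_iS(\tau_i+t_j)\Big|\ge2N\vartheta\,\|z\|_\infty .
$$

Take a smooth $\zeta:\mathbb R\to[0,1]$, supported in $(-1,1)$, with $\int\zeta=1$. Put

$$
\xi_z(\tau)=\frac19\sum_iz_i\,\zeta\Big(\frac{\tau-\tau_i}\vartheta\Big).
$$

For large $C_1$, the supports are disjoint and lie in $(0,1)$. We restrict $z$ to the sphere $\|z\|_\infty=1$ in the $(d+1)$-dimensional hyperplane $\int\xi_zS\,d\tau=0$. Since $|S'|\le1$,

$$
\max_j\Big|\int\xi_z(\tau)S(\tau+t_j)\,d\tau\Big|\ge N\vartheta^2/9. \tag{C3}
$$

For $0\le t\le1$, define

$$
Y(t)=1+\int_0^tS(t-y)\,\xi_z(1-y)\,dy,\qquad h_z=\dot Y/Y .
$$

Then $|\dot Y|\le2/9$ and $Y\ge8/9$, so $h_z$ takes values in $H$. The function

$$
p_z(\tau,t)=S(\tau)\,\frac{F_0+\xi_z(1-t+\tau)}{Y(t)}
$$

solves the transport equation in (1), starts from $p_*$ and has constant mass one. It therefore also satisfies the boundary condition. As $Y(1)=1$, we get $V_z-V_{-z}=2\xi_z$.

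Finally, cut $h_z$ off smoothly to zero within $(1-\epsilon,1)$. This changes $p_z(\cdot,1)$ by $O(\epsilon)$ in $L^1$, uniformly in $z$, and (C1) applies to the modified inputs. Since $\int US\,d\tau=0$, integration of (C1) in $t$ gives

$$
\Big|\int U(\tau)S(\tau+t)\,d\tau\Big|\le4E\qquad(0\le t\le1).
$$

Using $S(\tau+t)\le S(\tau)$ and (C3), we find $4E\ge2N\vartheta^2/9-O(\epsilon)$. Letting $\epsilon\to0$ proves (b). ∎

## APPENDIX D: DERIVATION OF EQ. (10)

This sum over the Lambert branches is known, and we include a short derivation. Let $B=\Delta\nu e^{\Delta\nu}$. The $W_k$ are the zeros of $\phi(z)=z-Be^{-z}$, and $\phi'(W_k)=1+W_k$. For $B>0$, the value $W_0$ is real, $W_{-k}=\overline{W_k}$, and $\operatorname{Im}W_k\in((2k-1)\pi,2k\pi)$ for $k\ge1$ [20].

Put $Y=2\pi N+\pi/2$, so that $\phi(y+iY)=y+i(Y+Be^{-y})$. Integrate $1/\phi$ around the strip $|\operatorname{Im}z|<Y$. The vertical sides vanish at infinity, and the residue theorem gives

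$$
\sum_{|k|\le N}\frac1{1+W_k}=\frac1\pi\int_{-\infty}^\infty\frac{Y+Be^{-y}}{y^2+(Y+Be^{-y})^2}\,dy .
$$

The integral over $y<0$ is at most $Y^{-1}\log(1+Y/B)$, which tends to zero. The integral over $y>0$ tends to $\pi/2$, by rescaling $y$ with $Y$ and using dominated convergence. This proves Eq. (10).
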